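# The Approximability of an Unknown System From Input-Output Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Scientific models are rarely exact. A recent classification shows that 39 of 81 games of identification, prediction, and verification can be won in the limit, provided that one of countably many candidate models equals the unknown system. We remove this assumption and compare the learner's limiting error with the uniform error of the best candidate. Observations remain noiseless, and predictions must be outputs of candidates.

For deterministic learners and rational outputs, we find the optimal approximation factor in every game: it is $1+\sqrt2$ in 20 games, $3$ in two, and infinite in the other 59. For prediction of single-valued maps, the factor is still $1+\sqrt2$ in every separable Hilbert space, whereas in the $d$-dimensional maximum norm it is the root $c>2$ of $c(c-2)^d=1$. We also determine what randomization gains. In the 20 scalar games, a factor $c\in(2,1+\sqrt2)$ can be guaranteed with probability $\ln c/\ln\frac{c}{c-2}$ and no more. This probability is always below one half.

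## 1 Introduction

A neural operator does not equal the solution operator of a differential equation, and a design model does not return exactly the feasible designs. At best, some model on a list is close to the truth. We usually know neither which model it is nor how close it comes. How much accuracy does this ignorance cost?

We study this question in the framework of *The Learnability of an Unknown System From Input-Output Data*, cited below as [S]. That paper considers three goals: identifying a map, predicting one of its outputs, and verifying an input. The target map and the candidate models are each observed passively, actively, or by tests. Maps are single-valued, finite-output, or possibly-infinite-output. These choices give 81 games, of which 39 are shown to be solvable.

All of these positive results assume that some candidate equals the target. To accommodate approximation, [S] suggests sorting outputs into small bins. This works if a candidate falls in the target's bin at every input. Closeness does not guarantee that, since nearby numbers can lie on opposite sides of a bin boundary. We therefore measure errors directly.

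**Meaning of an approximation factor.** Let $\mathrm{opt}$ be the infimum of the uniform distances from the candidates to the target. A learner has factor $c$ if its errors satisfy $\limsup_t e_t\le c\cdot\mathrm{opt}$ on every instance. The learner is not told $\mathrm{opt}$.

**Contribution and scope.** We show how far the positive results of [S] extend to inexact candidates. Of the 39 solvable games, 17 admit no finite factor. The other 22 do, but the factor always exceeds one. We determine it in all of them for scalar outputs, and in all but two for an arbitrary separable normed space. We then measure the value of randomization, of a known tolerance, and of predictions that need not come from a candidate.

### 1.1 Related work

The games and oracles are those of [S], which builds on identification in the limit (Gold, 1967) and generation in the limit (Kleinberg & Mullainathan, 2024). Several of our impossibility proofs adapt diagonal arguments from [S] and from Gold, and we say so where they appear.

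Inexact learning in the limit has been studied through inclusion-based approximations (Kobayashi & Yokomori, 1995), finitely many anomalies (Lange et al., 2005), and metrics on languages (Alves, 2021). Li, Raman, and Tewari (2026) use a metric to define novelty in generation. Høgsgaard and Pabbaraju (2026) drop realizability in a distributional model. These works do not study the ratio considered here.

The constants 3 and 2 are familiar in statistics. They are the optimal proper and improper factors for density estimation (Yatracos, 1985; Bousquet et al., 2019), and 3 is optimal for proper misspecified regression (Li, Han, & Jun, 2026). Our upper bounds of 3 and 2 use the same triangle-inequality reasoning. We combine it with the prioritized intersection of candidates used in generation (Kleinberg & Mullainathan, 2024; Charikar & Pabbaraju, 2025). Our lower bounds involve no sampling error.

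Following compatible balls to ever smaller radii is the idea behind Lepski's method (Lepski, 1990; Goldenshluger & Nemirovski, 1997). In our setting, choosing the last center gives factor 3. The sharper constants come from choosing the center differently.

Our randomized result uses a randomly shifted geometric grid, as in online search (Kao et al., 1996), a probabilistic version of locking sequences (Blum & Blum, 1975), and the circle lemma of Katona (1972). A threshold at probability one half also occurs in exact inference (Pitt, 1989).

### 1.2 Limitations and assumptions

As in [S], spaces are countable, observations are noiseless, and there is no bound on the time to convergence. We measure worst-case error, and the lower bounds use infinite candidate lists. A test concerns one exact input-output pair rather than a neighborhood.

Our lower bounds hold for arbitrary strategies. The learners in Theorems 1 and 3 are oracle Turing machines for scalar outputs, but we make no computability claim for general norms. For non-scalar outputs, two games are in general only bounded and not settled. We treat randomization for scalar outputs only.

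### 1.3 Summary of results

Table 1 lists the optimal deterministic factors for scalar outputs. Each row gives the access to the target and then to the candidates: passive (P), active (A), or testing (Q).

**Table 1.** Each entry is ordered as identification, prediction, verification. Here $\sigma=1+\sqrt2$. A dagger marks a game that has no finite factor although it is solvable with an exact candidate.

| Access | Single-valued | Finite-output | Possibly-infinite-output |
|---|---|---|---|
| (P,P) | ∞†, σ, σ | ∞, ∞, ∞ | ∞, ∞, ∞ |
| (P,A) | ∞†, σ, σ | ∞, 3, ∞ | ∞, ∞, ∞ |
| (P,Q) | ∞†, σ, σ | ∞, ∞, ∞ | ∞, ∞, ∞ |
| (A,P) | ∞†, σ, σ | ∞, ∞, ∞ | ∞, ∞, ∞ |
| (A,A) | ∞†, σ, σ | ∞†, σ, σ | ∞, ∞, ∞ |
| (A,Q) | ∞†, σ, σ | ∞†, ∞, ∞ | ∞, ∞, ∞ |
| (Q,P) | ∞†, σ, σ | ∞, ∞, ∞ | ∞, ∞, ∞ |
| (Q,A) | ∞†, σ, σ | ∞†, 3, ∞† | ∞, ∞†, ∞† |
| (Q,Q) | ∞†, σ, σ | ∞†, ∞, ∞ | ∞†, ∞, ∞ |

Two features of the exact theory disappear. First, one can no longer predict by identifying a model, since identification fails everywhere. Second, active and testing access to a finite-output target are no longer interchangeable.

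## 2 How do we measure the error of a learner?

**Standing assumptions.** The input space is $\mathcal X=\mathbb N=\{1,2,\dots\}$. Let $E\ne\{0\}$ be a separable real normed space. The output space $\mathcal Y$ is a countable dense subset of $E$ that is closed under rational linear combinations. Outputs are *scalar* if $E=\mathbb R$ and $\mathcal Y=\mathbb Q$. Rescaling the norm changes no factor, so we may always regard $\mathbb Q$ as a line inside $\mathcal Y$.

A map $\mathcal M$ assigns a *fiber* $\mathcal Mf\subseteq\mathcal Y$ to each input $f$, and at least one fiber is nonempty. A pair $(f,g)$ is *valid* if $g\in\mathcal Mf$. The map is *single-valued* if all fibers are singletons and *finite-output* if all are finite. In the possibly-infinite-output case there is no restriction. We often identify a singleton with its element.

Let $H$ be the Hausdorff distance, with $H(\emptyset,\emptyset)=0$ and $H(\emptyset,A)=\infty$ for $A\neq\emptyset$. For a target $\mathcal M_*$ and candidates $\mathcal M_1,\mathcal M_2,\dots$, put
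$$D(\mathcal M,\mathcal M')=\sup_fH(\mathcal Mf,\mathcal M'f),\qquad \mathrm{opt}=\inf_jD(\mathcal M_j,\mathcal M_*).$$
We assume that $\mathrm{opt}<\infty$. The infimum need not be attained.

**Definition 1** (Observations, following [S]). A *passive* observation returns the next item in an exhaustive enumeration of a map's valid pairs. An *active* observation at $f$ returns the next item in an exhaustive enumeration of $\mathcal Mf$, or $\perp$ if that fiber is empty. The adversary orders these enumerations. Infinite sets are listed without repetition and finite sets cyclically. A *test* reports whether a chosen pair is valid.

**The games.** In round $t$, the learner first observes the target. In prediction and verification, the adversary then names a *prompt* $f_t$. Finally, the learner observes candidates and answers. Each step must use finitely many observations. The error $e_t$ is defined as follows.

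1. **Identification.** The learner names an index $j$, and $e_t=D(\mathcal M_j,\mathcal M_*)$.
2. **Prediction.** The prompt satisfies $\mathcal M_*f_t\ne\emptyset$. The learner names an index $j$ and a point $g_t$. If $g_t\in\mathcal M_jf_t$, then $e_t=\operatorname{dist}(g_t,\mathcal M_*f_t)$. Otherwise the answer is *illegal* and $e_t=\infty$.
3. **Verification.** The prompt is arbitrary, and the learner declares whether its target fiber is empty. A wrong declaration has infinite error, and a correct "empty" has error zero. A correct "nonempty" must come with a prediction and has that prediction's error.

**Definition 2.** The *optimal factor* of a game is the infimum of the numbers $c\geq 0$ for which one deterministic learner guarantees $\limsup_te_t\le c\cdot\mathrm{opt}$ for all targets, candidates, enumerations, and prompts. It is infinite if there is no such $c$.

Lower bounds pass from prediction to verification, and from a class of maps to any larger class.

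## 3 How well can we predict a single-valued map?

We begin with an example in which the learner knows the entire candidate list. Fix a rational $\rho\geq1$, and list all eventually constant maps with values in $\{-2\rho,-\rho,1\}$. The adversary always chooses a new prompt at which the target has not been observed. If the learner answers $1$, the target takes the value $-2\rho$ there. Everywhere else it takes the value $0$.

If the learner answers $1$ infinitely often, it errs by at least $2\rho+1$ infinitely often, while the constant candidate $-\rho$ is within $\rho$ of the target. Otherwise it eventually errs by at least $\rho$ in every round. In that case, a candidate equal to $1$ outside finitely many prompts is within $1$ of the target. The factor is therefore at least $\min\{2+1/\rho,\rho\}$, which approaches $1+\sqrt2$ as $\rho$ does.

In general, the adversary can use many scales at once.

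**Definition 3.** A *chain* is a finite sequence of closed balls $B(p_1,r_1),\dots,B(p_m,r_m)$ in $E$ that have a common point and satisfy $r_1\ge\dots\ge r_m\ge0$. Write $I_i$ for the intersection of the first $i$ balls. A center $p_j$ is *$c$-safe* if
$$\|p_j-y\|\le c\,r_i\qquad\text{for all } i\le m\text{ and }y\in I_i.$$
Let $\kappa(E)$ be the infimum of the $c$ for which every chain has a $c$-safe center.

A chain has finitely many centers, so this infimum is attained.

**Theorem 1.** *Under the standing assumptions, prediction and verification of single-valued maps have optimal factor $\kappa(E)$ for all nine access pairs. This factor is attained.*

**Theorem 2.** *We always have $1+\sqrt2\le\kappa(E)\le3$. Moreover:*

1. *If $E$ is an inner product space, then $\kappa(E)=1+\sqrt2$.*
2. *If $E=\ell_\infty^d$, then $\kappa(E)$ is the unique $c\in(2,3)$ with $c(c-2)^d=1$.*
3. *If $E=C[0,1]$, then $\kappa(E)=3$.*

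**Proof idea.** The learner lists all claims of the form "candidate $j$ is within $r$ of the target." At a prompt, the surviving claims give a chain. Eventually an unknown initial part of this chain contains the true output, so the learner returns a safe center. Conversely, a chain without a safe center can be replayed forever.

To compute $\kappa$, start at the last center and move repeatedly to an earlier ball that makes the current center unsafe. The first move shows that the balls overlap in a wide region. A further move shows that two of them overlap in a thin one. Euclidean geometry permits only one move, while the maximum norm permits one for each coordinate.

Appendices B and C contain the proofs. For operator learning, the theorems say that an $L^2$ error on outputs has the same factor as a scalar error, whereas a uniform error has a strictly larger one.

## 4 How well can we predict a finite-output map?

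**Theorem 3.** *Under the standing assumptions, the following hold for finite-output maps.*

1. *With access (P,A) or (Q,A), prediction has optimal factor $3$.*
2. *With access (A,A) and scalar outputs, prediction and verification have optimal factor $1+\sqrt2$.*
3. *For general $E$, both (A,A) factors lie in $[\kappa(E),3]$. They are at least $(3+\sqrt5)/2$ if $E$ is an inner product space of dimension at least two.*

**Proof idea.** Passive data never show that a fiber is complete. Tests do not help, because the adversary can add an output next to those already tested. This lets it force the factor $3$. With active access to scalar fibers, the learner can track their minima and use Theorem 1. In the plane, fibers arranged around a large circle prevent such a reduction.

The proof is in Appendix D.

## 5 When is there no finite factor?

**Theorem 4.** *Under the standing assumptions, each of the 59 games not covered by Theorems 1 and 3 has infinite optimal factor.*

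**Proof idea.** A candidate that looks perfect can be arbitrarily bad at an unexamined input, which defeats identification. A predictor escapes this by comparing candidates at the prompt, but only if it can see their whole fibers. Verification additionally needs evidence of emptiness. Tests cannot supply that evidence when a valid output may lie anywhere near a candidate's output.

Appendix E gives the four constructions.

## 6 How much does randomization help?

A randomized learner is a deterministic learner with a random seed. Its moves are measurable in the seed, and it finishes every round almost surely. The instance, including its enumerations and prompts, is fixed before the seed is drawn. Define
$$\pi(c)=\sup_{\text{learners}}\ \inf_{\text{instances}}\ \Pr\Big[\limsup_te_t\le c\cdot\mathrm{opt}\Big].$$

**Theorem 5.** *For scalar outputs, in each of the 20 games with optimal factor $1+\sqrt2$,*
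$$\pi(c)=\begin{cases}0,&0\le c\le2,\\[1mm] \dfrac{\ln c}{\ln c-\ln(c-2)},&2<c<1+\sqrt2,\\[3mm] 1,&c\ge1+\sqrt2.\end{cases}$$

Thus $\pi$ rises continuously toward $1/2$ and then jumps to $1$.

**Proof idea.** The opening example of Section 3 shows that two scales conflict when their ratio lies between $c$ and $1/(c-2)$. On the line, these are the only conflicts. The learner can therefore bet that $\mathrm{opt}$ lies in a random conflict-free set of scales. The harder direction is to rule out learners that keep changing their bets. We do this by fixing the learner's behavior at one scale after another and then counting conflicts on a cycle.

The proof is in Appendix F.

## 7 What if the rules are relaxed?

**Theorem 6.** *Under the standing assumptions, the following hold for deterministic learners.*

1. *Suppose the learner is given $\varepsilon>0$, is promised a candidate within $\varepsilon$ of the target, and must achieve $\limsup_te_t\le c\varepsilon$. The optimal factor is $1$ in the 27 single-valued games and the three finite-output (A,A) games. It is $3$ in the two games of Theorem 3(1), and infinite in the remaining 49.*
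2. *Suppose instead that predictions may be arbitrary points of $\mathcal Y$. The optimal factor is $2$ in the 22 games of Theorems 1 and 3, and infinite in the other 59.*

**Proof idea.** When fibers can be read completely, a known tolerance lets the learner discard every unsuitable candidate. An unrestricted predictor can output a point in the intersection of the balls, which saves the cost of moving to a center. The proof is in Appendix G.

## 8 Conclusion

Exactly 22 of the 39 positive results in [S] extend to inexact candidates with a finite factor. For scalar outputs we have determined all of these factors, and in 20 games the full trade-off with confidence. We leave open the exact factor for actively observed finite-output maps in Euclidean dimension at least two. It lies between $(3+\sqrt5)/2$ and $3$.

## A Tools for the lower bounds

Our deterministic lower bounds build an instance during play. The adversary always holds a complete admissible instance in which every map has infinitely many valid pairs, and it answers from this instance. To a passive or active request it returns the first item not yet listed, in a fixed enumeration of $\mathcal X\times\mathcal Y$ or $\mathcal Y$, cycling when a finite fiber is exhausted. Between steps it may revise fibers, subject to three rules.

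1. A pair already reported valid or invalid keeps its status.
2. An actively observed fiber is unchanged if finite, and stays infinite if infinite.
3. Each fiber is revised finitely often, and every limiting map has infinitely many valid pairs.

The transcript so far is always a legal play on the current instance, so each step ends. The full transcript is also a legal play on the limiting instance. An enumeration consulted finitely often can be completed arbitrarily. One consulted infinitely often is exhaustive, since each item of the limiting set is eventually always valid and has finitely many predecessors. A deterministic learner therefore reproduces the transcript when this instance is fixed in advance.

An input is *fresh* if it has appeared in no query, reply, or prompt. We always choose fresh inputs in increasing order. A candidate is *unused* if it has not been queried, named by the learner, or given a special role by the adversary.

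**Lemma 1.** *Let $P_1,\dots,P_m\subset E$ be finite nonempty sets, and let $r_1,\dots,r_m\geq0$. Say that a finite nonempty set $T$ has level $i$ if $H(T,P_l)\le r_l$ for all $l\le i$. Suppose that some set $Z$ has level $m$. Suppose also that each $a\in\bigcup_lP_l$ has an index $i(a)$ and a set $T(a)$ of level $i(a)$ such that*
$$\operatorname{dist}(a,T(a))>c\,r_{i(a)}.$$
*Then factor $c$ is impossible for finite-output prediction under every access pair. If all these sets are singletons, it is impossible for single-valued prediction.*

*Proof.* Move the finitely many points involved to distinct points of $\mathcal Y$, each by at most $\eta$, and add $2\eta$ to every radius. For small $\eta$ the hypotheses persist. We may thus assume that all the sets lie in $\mathcal Y$.

Initially, let $\mathcal M_*\equiv Z$, let $\mathcal M_l\equiv P_l$ for $l\le m$, and let all other candidates be constantly $P_1$. For each $l$, the adversary maintains a *representative* candidate that is within $r_l$ of the target and equals $P_l$ away from past prompts. Initially this is $\mathcal M_l$.

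In round $t$, choose a fresh prompt $f_t$. Every candidate fiber there is one of the $P_l$. If the learner gives a legal answer $a$, put $i_t=i(a)$ and reset $\mathcal M_*f_t=T(a)$. Otherwise put $i_t=m$ and leave the target unchanged. The representatives for $l\le i_t$ remain valid. For each $l>i_t$, take an unused candidate as the new representative. Make it equal to the target on $f_1,\dots,f_t$ and to $P_l$ elsewhere.

Let $i=\liminf_ti_t$. The representative for $i$ is replaced finitely often, so $\mathrm{opt}\le r_i$ in the limit. In the infinitely many rounds with $i_t=i$, the error exceeds $cr_i$ by a fixed margin, since there are finitely many points $a$. Hence $\limsup_te_t>c\cdot\mathrm{opt}$. ∎

## B Proof of the single-valued theorem

**Part I: Factor $\kappa(E)$ is attainable.** In every observation mode, the learner can find a specified value of a single-valued map with finitely many observations. It waits for that input, queries it, or tests outputs until one is accepted. It stores all previous observations.

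Enumerate the *claims* $(j,r)$, where $j\ge1$ and $r\geq0$ is rational, as $C_1,C_2,\dots$. A claim is *true* if $D(\mathcal M_j,\mathcal M_*)\le r$. In round $t$, a claim among the first $t$ is *alive* if $H(\mathcal M_jf,\mathcal M_*f)\le r$ for every $f\le t$.

The learner scans the alive claims in order. It keeps $(j,r)$ if appending $B(\mathcal M_jf_t,r)$ to the balls already kept gives a chain. It outputs a $\kappa(E)$-safe center of the final chain, or answers arbitrarily if nothing was kept.

Fix a true claim $C_n=(j,r)$. For all large $t$, the alive claims among $C_1,\dots,C_n$ are exactly the true ones. All their balls contain $y=\mathcal M_*f_t$. Thus $C_n$ can be rejected only because a smaller radius was kept earlier. In either case, if $i$ balls are kept from the first $n$ claims, then $r_i\le r$ and $y\in I_i$. Safety gives $e_t\le\kappa(E)r$. There is a true claim for every rational $r>\mathrm{opt}$, which proves the bound.

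**Part II: No smaller factor is attainable.** If $c<\kappa(E)$, some chain has no $c$-safe center. Apply Lemma 1 with $P_l=\{p_l\}$ and $Z=\{z\}$, where $z\in I_m$. The points that violate safety supply the sets $T(a)$. ∎

## C Computation of the constants

Every point of every $I_i$ is within $2r_i$ of a common point $z\in I_m$. Since $\|p_m-z\|\le r_m\le r_i$, the center $p_m$ is $3$-safe. Hence $\kappa(E)\le3$.

Fix $c>2$. A *witness against $p_j$* is a pair $(i,y)$ with $y\in I_i$ and $\|p_j-y\|>cr_i$.

**Lemma 2.** *Let $z\in I_m$. If $r_j\le cr_m$ and $(i,y)$ is a witness against $p_j$, then*
$$i<j,\qquad r_j>(c-2)r_i,\qquad\|p_i-p_j\|>(c-1)r_i,\qquad\|y-z\|>(c-1)r_i.$$

*Proof.* If $i\ge j$, then $\|p_j-y\|\le r_j\le cr_m\le cr_i$, a contradiction. So $i<j$ and $r_j\le r_i$. The second and fourth assertions follow from
$$cr_i<\|p_j-y\|\le r_j+\|z-y\|\le r_j+2r_i.$$
The third follows from $\|p_i-y\|\le r_i$. ∎

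We also use a fact about the line. If $y$ and $z$ lie in both $[p-r,p+r]$ and $[p'-r',p'+r']$, then
$$|y-z|+|p-p'|\le r+r'.\tag{1}$$
Indeed, when $p\le p'$, both points lie in $[p'-r',p+r]$.

**Part I: The upper bound for inner product spaces.** Let $c=1+\sqrt2$, so that $c(c-2)=1$. Suppose no center is $c$-safe, and take a witness $(j,y)$ against $p_m$. Lemma 2 gives $r_j<cr_m$ and $\|y-z\|>\sqrt2\,r_j$. Applying the lemma to a witness against $p_j$ gives $i<j$ with $\|p_i-p_j\|>\sqrt2\,r_i$.

Both $y$ and $z$ lie in the $i$th and $j$th balls. Therefore
$$
\begin{aligned}
2r_i^2+2r_j^2&<\|p_i-p_j\|^2+\|y-z\|^2\\
&\le\|p_i-y\|^2+\|p_i-z\|^2+\|p_j-y\|^2+\|p_j-z\|^2\le2r_i^2+2r_j^2.
\end{aligned}
$$
The middle inequality holds because its two sides differ by $\|p_i+p_j-y-z\|^2$. This is a contradiction.

**Part II: The upper bound for $\ell_\infty^d$.** Let $c\in(2,3)$ satisfy $c(c-2)^d=1$, so that $c(c-2)\ge1$. Suppose no center is $c$-safe. Put $j_0=m$ and choose witnesses $(j_{k+1},y_{k+1})$ against $p_{j_k}$ for $k=0,\dots,d$. Lemma 2 applies at each step, since by induction
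$$r_{j_k}\le(c-2)^{-k}r_m\le cr_m\qquad(0\le k\le d).$$

Each witness remains a witness after projection onto some coordinate. Two of the $d+1$ steps, say $k<l$, share a coordinate. Project onto it, and write $y=y_{k+1}$, $v=j_l$, and $w=j_{l+1}$. Since $w<v\le j_{k+1}$, the points $y$ and $z$ lie in the $v$th and $w$th intervals. Lemma 2 for the projected chain, together with (1), gives
$$(c-1)r_m<|y-z|<r_v-(c-2)r_w\le(3-c)r_v\le c(3-c)r_m.$$
It follows that $c(c-2)<1$, a contradiction.

**Part III: The matching example.** With the same $c$, take $m=d+1$ and $r_i=(c-2)^{i-d-1}$. Thus $r_1=c$ and $r_m=1$. Let the $k$th coordinate of $p_i$ be $r_i$ for $k<i$ and $-r_i$ for $k\ge i$. Every ball contains the origin, and $\|p_1-0\|=cr_m$.

For $1\le k\le d$, let $y_k$ have $k$th coordinate $-2r_k$ and all other coordinates zero. Then $y_k\in I_k$ and
$$\|p_{k+1}-y_k\|\ge r_{k+1}+2r_k=cr_k.$$
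So no center is $c'$-safe for any $c'<c$.

Witnesses in a subspace remain witnesses in the whole space. Every $E$ contains a line, so the case $d=1$ gives $\kappa(E)\ge1+\sqrt2$. Finally, disjointly supported functions embed each $\ell_\infty^d$ isometrically in $C[0,1]$. The roots satisfy $c=2+c^{-1/d}\to3$, so $\kappa(C[0,1])=3$. ∎

## D Proof of the finite-output theorem

An active observer reads a finite fiber by waiting for $\perp$ or for a repetition. With access (A,A), the learner can therefore determine the alive claims of Appendix B. Eventually the first alive claim is true, and its candidate has exactly the same empty fibers as the target. This reduces (A,A) verification to prediction.

**Part I: Factor 3 is attainable with active candidates.** In any target mode, the learner can arrange to see each valid target pair in some round. Call a claim $(j,r)$ among the first $t$ *plausible* if $\operatorname{dist}(g,\mathcal M_jf)\le r$ for every valid target pair $(f,g)$ seen so far.

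List the plausible claims in order. Say that an initial segment *qualifies* if the union of its fibers at $f_t$ contains a point $g$ with
$$\operatorname{dist}(g,\mathcal M_jf_t)\le2r\quad\text{for every }(j,r)\text{ in the segment}.\tag{2}$$
Output such a point for the longest qualifying segment. If there is none, answer arbitrarily.

Fix a true claim $C_n=(j,r)$. For large $t$, each plausible claim among $C_1,\dots,C_n$ satisfies its inequality for all valid target pairs. Take $y\in\mathcal M_*f_t$. Among these claims, choose one of least radius $r_0$, and a point $g$ of its fiber within $r_0$ of $y$. By the triangle inequality, this point shows that the segment ending at $C_n$ qualifies. The actual output is thus within $2r$ of $\mathcal M_jf_t$, and hence within $3r$ of $\mathcal M_*f_t$. Let $r$ decrease to $\mathrm{opt}$.

**Part II: Factor 3 is necessary with a passive or tested target.** For $n\in\{0,1,\dots,\infty\}$, include the candidate $\mathcal N_n$ with fiber $\{-2,2\}$ at $f\le n$ and $\{0\}$ at $f>n$.

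The adversary maintains a threshold $n$. At inputs $f\le n$, the target fiber is final and within $1$ of $\{-2,2\}$. At inputs $f>n$, it is $\{1\}$ or $\{-1\}$. Thus $D(\mathcal N_n,\mathcal M_*)\le1$. Initially $n=0$ and $\mathcal M_*\equiv\{1\}$.

Choose a fresh prompt $f_t>n$. An illegal answer prompts no revision. Otherwise there are two cases.

- If $g_t=\pm2$, set $\mathcal M_*f_t=\{\mp1\}$.
- If $g_t=0$, set $\mathcal M_*f_t=\{-3,3\}$. At each $f$ with $n<f<f_t$, add an untested rational from $[-3,-1]$ or $[1,3]$, on the side not yet represented. Then set $n=f_t$.

If the second case occurs infinitely often, then $D(\mathcal N_\infty,\mathcal M_*)\le1$ and those rounds have error $3$. Otherwise $n$ stabilizes, $D(\mathcal N_n,\mathcal M_*)\le1$, and all late rounds have error at least $3$.

**Part III: Scalar outputs with access (A,A).** Finite nonempty subsets of the line satisfy $|\min A-\min B|\le H(A,B)$. Run the learner of Appendix B with centers $\min\mathcal M_jf_t$, skipping empty fibers. Its analysis applies with $y=\min\mathcal M_*f_t$ and gives factor $1+\sqrt2$. For every $E$, the lower bound $\kappa(E)$ is inherited from single-valued maps.

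**Part IV: The Euclidean plane.** Let $\varphi=(1+\sqrt5)/2$ and $L=2\varphi^3$. For large $N$, consider the circle $\mathbb R/NL\mathbb Z$ with arc distance. Write $[x]$ for the $N$-point set $x+L\mathbb Z$, and put
$$(P_1,r_1)=([\varphi^2],\varphi^2),\qquad(P_2,r_2)=([-\varphi],\varphi),\qquad(P_3,r_3)=([1],1).$$
The identity $\varphi^2=\varphi+1$ gives the following facts.

- The set $Z=[0]$ has level $3$. Each point of $P_1$ is at distance $\varphi^2=\varphi^2r_3$ from it.
- The set $[-2\varphi]$ has level $2$. Each point of $P_3$ is at distance $\varphi^3=\varphi^2r_2$ from it.
- A point $a\in P_2$ has neighbors $a\pm\varphi^3$ in $P_1$. Moving these two points to $a\pm\varphi^4$ turns $P_1$ into a set of level $1$ at distance $\varphi^4=\varphi^2r_1$ from $a$.

Draw the circle in the plane. Chords are no longer than arcs, so the levels are preserved. Chord length increases with arc distance, and for arcs of length at most $\varphi^4$ the ratio of the two tends to $1$ as $N\to\infty$. Lemma 1 therefore applies to every $c<\varphi^2=(3+\sqrt5)/2$. ∎

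## E Proof of the impossibility theorem

**Part I: Identification (27 games).** Single-valued maps suffice. Let $\mathcal M_*\equiv0$, $\mathcal M_1\equiv1$, and $\mathcal M_j\equiv0$ for $j\ge2$. Whenever the learner names $j\ge2$ in round $t$, change $\mathcal M_j$ to $t$ at a fresh input.

If this happens infinitely often, then $\limsup_te_t=\infty$ while $\mathrm{opt}\le1$. Otherwise $e_t=1$ eventually, while an unrevised candidate gives $\mathrm{opt}=0$.

**Part II: Set-valued prediction and verification with passive or tested candidates (24 games).** We adapt the argument in Appendix D of [S]. Finite-output prediction suffices. Initially, every map has fiber $\{0\}$ at even inputs and $\emptyset$ at odd inputs. Between rounds we maintain $\mathcal M_*=\mathcal M_1$.

After the target step, choose a fresh odd prompt $f_t$. Temporarily set $\mathcal M_*f_t=\{0\}$, and make an unused candidate equal to the target. This instance is admissible, so the learner answers with some $g_t$. Choose an integer $h$ such that $\|h-g_t\|\ge t$ and $(f_t,h)$ has not been tested. Set $\mathcal M_*f_t=\mathcal M_1f_t=\{h\}$. In the limit, $\mathcal M_*=\mathcal M_1$ and $e_t\ge t$.

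**Part III: Finite-output verification with access (P,A) or (Q,A) (two games).** This is a variant of Gold's argument. Let $\mathcal N_S$ have fiber $\{0\}$ on $S$ and $\emptyset$ elsewhere. List $\mathcal N_{\mathbb N}$ and all $\mathcal N_S$ for which $S$ consists of the even numbers and finitely many odd ones. The target starts as $\mathcal N_{2\mathbb N}$.

Always prompt with the least input whose target fiber is empty. If the learner declares it empty, fill it with one untested rational in $[0,1]$.

If this happens infinitely often, the limiting target is within $1$ of $\mathcal N_{\mathbb N}$, and all those declarations are wrong. Otherwise the target stabilizes within $1$ of a listed $\mathcal N_S$, and all late declarations are wrong.

**Part IV: Possibly-infinite-output prediction and verification with active candidates (six games).** We adapt the argument in Appendix G of [S] so that it also defeats tests of the target. Put $Z_f^+=\{f,f+1,\dots\}$ and $Z_f^-=-Z_f^+$. Initially $\mathcal M_1f=Z_f^+$, and all other maps have fiber $Z_f^-$.

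The adversary maintains a threshold $n$, initially zero. For $f\le n$, the fibers $\mathcal M_1f$ and $\mathcal M_*f$ are final and within $1$ of each other. For $f>n$, they have their initial values.

Choose a fresh prompt $f_t>n$. If $\operatorname{dist}(g_t,Z_{f_t}^-)\ge f_t$, change nothing. Otherwise $\operatorname{dist}(g_t,Z_{f_t}^+)>f_t$, and we revise as follows.

1. Set $\mathcal M_*f_t=Z_{f_t}^+$.
2. For $n<f<f_t$, enlarge $\mathcal M_1f$ to $\mathbb Z$. Add to $\mathcal M_*f$ one untested rational from each interval $[k,k+1]$, $k\in\mathbb Z$.
3. Set $n=f_t$, and make an unused candidate equal to the new target.

With finitely many revisions, some candidate equals the target and $e_t\ge f_t$ eventually. With infinitely many, $D(\mathcal M_1,\mathcal M_*)\le1$ and $e_t>f_t$ infinitely often. Since $f_t\to\infty$, both cases give $\limsup_te_t=\infty$. ∎

## F Proof of the randomized theorem

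The case $c\ge1+\sqrt2$ is covered by the deterministic learners above.

**Part I: A randomized learner.** Let $2<c<1+\sqrt2$, $a=\ln c$, and $b=-\ln(c-2)$, so that $a<b$. Draw $U$ uniformly from $[0,a+b)$ and put
$$S=\{r>0:\ \ln r-U\in(0,a)+(a+b)\mathbb Z\}.$$
No ratio of two elements of $S$ lies in $[c,1/(c-2)]$.

Every chain on the line with radii in $S$ has a $c$-safe center. Suppose not, and take a witness $(j,y)$ against $p_m$. Lemma 2 gives $r_j/r_m<1/(c-2)$, and hence $r_j\le cr_m$. A witness against $p_j$ then gives $i<j$ with
$$|p_i-p_j|+|y-z|>(c-1)(r_i+r_j),$$
which contradicts (1).

Run the learner of Appendix B, or its finite-output version, building chains only from claims with radii in $S$ and returning a $c$-safe center. The set $S$ is open and contains arbitrarily small numbers. The learner therefore succeeds whenever $\mathrm{opt}=0$ or $\mathrm{opt}\in S$. Each positive number lies in $S$ with probability $a/(a+b)$.

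**Part II: Setting up the converse.** It suffices to treat single-valued prediction. Suppose a learner achieves a factor $c<1+\sqrt2$ with probability at least $p$ on every instance. Fix $c'$ with $\max\{c,2\}<c'<1+\sqrt2$, a number $\eta>0$, and rationals $r_1>\dots>r_m>0$. Call round $t$ *$i$-bad* if $e_t>c'r_i$.

Order all passive enumerations by input. An instance is then an array $(\mathcal M_jf)$, with rows $j=*,1,2,\dots$, together with a sequence of prompts. Each observation is determined by one cell, so we may assume that the learner reads cells. We may also assume that it reads the candidate cell named in its answer. A *fragment* specifies finitely many cells and a finite initial list of prompts.

We will choose distinct candidate rows $s_1,\dots,s_m$. An instance has *level $i$* if $D(\mathcal M_{s_l},\mathcal M_*)\le r_l$ for all $l\le i$. A fragment has level $i$ if it extends to such an instance.

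**Lemma 3.** *Every level-$i$ fragment has a level-$i$ extension $\tau$ and an event $G$ of seeds, with $\Pr G\ge p-\eta$, such that the following holds. On every level-$i$ instance extending $\tau$, each round $t$ beyond the prompts of $\tau$ satisfies*
$$\Pr[G\cap\{t\text{ is }i\text{-bad}\}]\le\eta.$$

*Proof.* Let $F(\tau,n)$ be the event that, for some $t>n$, the learner completes the first $t$ rounds using only cells and prompts of $\tau$, the target cell at $f_t$ belongs to $\tau$, and round $t$ is $i$-bad. This event grows with $\tau$.

We claim that the given fragment has a level-$i$ extension $\tau_0$ such that, for some $n$,
$$q:=\sup\{\Pr F(\tau,n):\tau\supseteq\tau_0\text{ has level }i\}\le1-p+\eta.$$
Otherwise we could construct increasing level-$i$ fragments $\tau^{(n)}$, eventually specifying every cell and prompt, with $\Pr F(\tau^{(n)},n)>1-p+\eta$. Each level constraint involves only two cells at a time, so their union has level $i$. On this instance $\mathrm{opt}\le r_i$, yet infinitely many rounds are $i$-bad with probability at least $1-p+\eta$. This contradicts the learner's guarantee.

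Choose a level-$i$ fragment $\tau\supseteq\tau_0$ that has at least $n$ prompts and satisfies $\Pr F(\tau,n)\ge q-\eta$. Let $G$ be the complement of $F(\tau,n)$, so that $\Pr G\ge p-\eta$. For every level-$i$ fragment $\tau'\supseteq\tau$,
$$\Pr[G\cap F(\tau',n)]=\Pr F(\tau',n)-\Pr F(\tau,n)\le\eta.$$
Now let $\tau'$ increase to the instance in question. The first $t$ rounds almost surely use finitely many cells, and the lemma follows. ∎

Starting from the empty fragment, apply Lemma 3 to obtain $\tau_1\subseteq\dots\subseteq\tau_m$ and events $G_1,\dots,G_m$. Before the $i$th application, choose a new row $s_i$ that the current fragment does not mention. Copying the target into that row shows that the fragment has level $i$.

**Part III: Conflicting scales.** Say that $i<j$ *conflict* if $c'<r_i/r_j<1/(c'-2)$. We show that in this case
$$\Pr[G_i\cap G_j]\le3\eta.\tag{3}$$

Take a level-$m$ instance extending $\tau_m$, and let $T$ be the number of prompts in $\tau_m$. Before receiving prompt $T+1$, the learner almost surely reads finitely many cells. So some column $f$, absent from $\tau_m$, is read by then with probability at most $\eta$.

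Make $f$ the prompt of round $T+1$. In column $f$, put $-r_i$ in rows $s_1,\dots,s_i$ and $r_j$ in every other candidate row. Setting $\mathcal M_*f=0$ gives an instance of level $j$. Setting $\mathcal M_*f=-2r_i$ gives one of level $i$.

Outside an event of probability at most $\eta$, the learner gives the same answer in round $T+1$ on both instances. The answer $-r_i$ is $j$-bad on the first, since $r_i>c'r_j$. The answer $r_j$ is $i$-bad on the second, since $2r_i+r_j>c'r_i$. An illegal answer is bad on both. The guarantees of Lemma 3 for $G_i$ and $G_j$ now give (3).

**Part IV: Counting.** Put $a=\ln c'$ and $b=-\ln(c'-2)$. Take $r_i=\theta^{-i}$ for a rational $\theta>1$. Let $k$ be the least integer with $k\ln\theta>a$, and let $K$ be the greatest integer with $K\ln\theta<b$. For $\theta$ near $1$ we have $K\ge k$. Choose $m=k+K$. Any two indices at cyclic distance at least $k$ in $\mathbb Z/m\mathbb Z$ then conflict.

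By Katona's argument, a conflict-free set has at most $k$ elements. Indeed, if it contains $i$, its other elements lie in the pairs $\{i+u,\,i+u-k\}$ for $1\le u<k$, and it contains at most one element of each pair.

By (3), the set of $i$ for which $G_i$ occurs is conflict-free except with probability at most $3m^2\eta$. Hence
$$m(p-\eta)\le\sum_i\Pr G_i\le k+3m^3\eta.$$
Letting $\eta\to0$ and then $\theta\to1$ gives $p\le a/(a+b)$. Finally, let $c'$ decrease to $\max\{c,2\}$. This gives the stated value for $c>2$, and zero for $c\le2$. ∎

## G Proof of the theorem on relaxed rules

**Part I: A known tolerance.** In the 30 listed games, all fibers can be read completely. In round $t$, use the least $j\le t$, if there is one, such that $H(\mathcal M_jf,\mathcal M_*f)\le\varepsilon$ for all $f\le t$. This index stabilizes at a candidate within $\varepsilon$, which gives factor $1$ for all three goals. Taking every candidate constantly $0$, the target constantly $1$, and $\varepsilon=1$ shows that this is optimal.

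The construction in Part II of Appendix D and those in Parts II–IV of Appendix E always have a candidate within $1$ of the target, both during play and in the limit. They therefore apply with $\varepsilon=1$. Together with the upper bound of $3$, they settle the other prediction and verification games. Three identification cases remain.

*The target is passive or tested.* Use the list and initial target from Part III of Appendix E. Whenever the learner names a candidate other than $\mathcal N_{\mathbb N}$, fill the least empty target fiber with an untested rational in $[0,1]$. If this happens infinitely often, the target has no empty fiber and those answers have infinite error. Otherwise the target keeps an empty fiber, and the eventual answer $\mathcal N_{\mathbb N}$ has infinite error. In both cases some candidate is within $1$.

*The candidates are passive or tested.* We adapt the passive-candidate argument in Appendix C of [S]. Let $\mathcal M_1=\mathcal N_{2\mathbb N}$, and let the target and all other candidates be constantly $\{0\}$. Whenever the learner names $j\ge2$, empty the fiber of $\mathcal M_j$ at a fresh odd input. Also fill the least empty fiber of $\mathcal M_1$ with an untested rational in $[0,1]$.

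If this happens infinitely often, $\mathcal M_1$ ends within $1$ of the target and those answers have infinite error. Otherwise an unrevised candidate equals the target, and the eventual answer $\mathcal M_1$ has infinite error.

*Maps are possibly-infinite-output and access is (A,A).* An identifier yields a predictor with the same factor, by actively observing its chosen candidate at the prompt. Part IV of Appendix E rules this out.

**Part II: Unrestricted predictions.** In Part I of Appendix D, allow any $g\in\mathcal Y$ and replace $2r$ by $r$ in (2). A true output shows that the segment ending at a true claim eventually qualifies. The error is then at most $2r$. Candidate fibers can be read completely in all 22 games, and emptiness is handled as before. This gives factor $2$.

For the lower bound, fix $\delta\in(0,1)$ and list the eventually constant single-valued maps with values in $\{0,1,2\}$. The target starts as zero, and all prompts are fresh. Whenever $\|g_t\|\le\delta$, change the target to $2$ at $f_t$.

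If this happens infinitely often, then $\limsup_te_t\ge2-\delta$, while the constant candidate $1$ gives $\mathrm{opt}\le1$. Otherwise $\mathrm{opt}=0$ and $e_t>\delta$ eventually. Letting $\delta\to0$ gives the lower bound $2$.

Finally, the constructions in Appendix E never use the requirement that a prediction come from a candidate. The other 59 factors therefore remain infinite. ∎
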